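# SMOOTHING INTERPOLATED NOISY DATA: A UNIVERSAL VARIANCE BOUND AND A CAUCHY LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Unequally spaced noisy data are often interpolated before they are smoothed. We study the cost of doing so when the errors are i.i.d. with finite positive variance. If $N$ observations at i.i.d. points are interpolated from a fixed $N$-dimensional space containing the constants, every fixed linear smoother that preserves constants has expected precision at most that of one observation. This holds for any domain, space and design distribution, and it is sharp. For local polynomial interpolation of degree at least two, and natural spline interpolation of degree at least three, at uniform random points, the interpolated noise converges to Cauchy white noise after division by a power of $\log N$. For cubic splines the power is zero. The integrated squared error of the wavelet projection then diverges whenever the resolution does. The same happens for some designs with gaps $\mathcal O(1/N)$, which disproves a conjecture of Antoniadis (1994). For designs with i.i.d. gaps having all moments, the optimal rate is attained at the usual resolution if and only if the reciprocal gap is square integrable. A different choice of interpolation nodes restores the equispaced risk bound for every design with gaps $\mathcal O(1/N)$.

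*Key words and phrases:* Nonparametric regression, random design, interpolation, splines, wavelets, effective sample size, stable laws.

## 1. Introduction

We examine curve estimators that first interpolate the observations and then smooth the interpolant. The data are

$$Y_i=g(x_i)+\epsilon_i,\qquad 0\le i\le N-1, \tag{1.1}$$

where the errors are i.i.d., independent of the design, with mean zero and variance $0<\sigma^2<\infty$.

For equally spaced points, Antoniadis (1994) regards the data as fine-scale coiflet coefficients, projects onto a coarser wavelet space, and obtains the optimal rate. For unequal spacing, his Section 5 proposes to pass a piecewise polynomial through consecutive observations, with degree matched to the smoothness of $g$, and to project that function. He conjectures that his results carry over whenever the largest gap is $\mathcal O(1/N)$. Interpolation, often by a cubic spline, remains a common way to prepare irregular data for a method designed for a grid.

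The existing theory covers local averaging and linear interpolation. There the price is a constant factor in the variance, equal to $3/2$ for the simplest rules under a uniform random design; see Chu and Marron (1991) and Hall and Turlach (1997). Kovac and Silverman (2000) also interpolate linearly, while Gaïffas (2009) reaches higher order by local least squares.

Interpolants themselves are known to behave badly. Cubic splines are unstable on uneven meshes (Marsden (1974)). Kernel interpolants of noisy data are inconsistent in fixed dimension (Rakhlin and Zhai (2019), Buchholz (2022)). Uneven adjacent gaps produce large spikes in interpolating neural networks (Joshi, Vardi and Srebro (2024)). For a $p$-dimensional linear model with a nondegenerate i.i.d. design, the prediction error of least squares is at least $\sigma^2p/(N-p+1)$ (Holzmüller (2021), Mourtada (2022)). These results concern the unsmoothed fit, and leave open whether its oscillations average out.

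We show that in two broad settings they do not. Theorem 3.1 treats an arbitrary fixed linear model with an i.i.d. design. After $p$ parameters are fitted, each single linear functional is estimated with the precision of at most $N-p+1$ observations, on average. For interpolation this number is one. Such a loss is classical for Gaussian covariates (Lavenberg and Welch (1981)), and the same count appears under volume sampling (Dereziński, Warmuth and Hsu (2022)). To our knowledge it has not been established for general i.i.d. designs.

Piecewise polynomial interpolants lie in spaces that move with the design, and need a separate analysis. Theorem 3.2 finds their limit law. Under a uniform random design it is Cauchy white noise, whose size no averaging reduces. Theorem 3.3 gives the exact condition on a gap distribution for the optimal rate, and Theorem 3.4 proves a corrected form of the conjectured risk bound.

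Section 2 collects the background and Section 3 states the results. Worked examples follow in Section 4 and a discussion in Section 5. All proofs are in Section 6.

## 2. A Short Review of Wavelets and Interpolation

A function is called $m$-smooth if its derivative of order $\lceil m\rceil-1$ is Hölder continuous with exponent $m+1-\lceil m\rceil$. Let $\phi$ be a compactly supported orthonormal scaling function, Hölder continuous with exponent $\gamma\le1$, whose translates reproduce polynomials of degree less than $m$. Coiflets are an example (Daubechies (1992)). Put $\phi_{j,\tau}(x)=2^{j/2}\phi(2^jx-\tau)$, and let $P_j$ be the orthogonal projection onto their span $V_j$. The spaces $V_j$ increase with $j$. Functions on $[0,1]$ are extended by zero.

Errors are measured on a fixed closed interval $I\subset(0,1)$ of positive length. We take $j\ge j_0$, where $j_0$ is so large that some $\phi_{j,\tau}$ is supported in $I$ and all those meeting $I$ are supported in $[0,1]$. We use the standard bounds

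$$\|P_jf\|_2\le C2^{j/2}\|f\|_1,\qquad \int_I(P_jg-g)^2\le C2^{-2jm}\quad(g\ m\text{-smooth}). \tag{2.1}$$

Since the translates of $\phi$ sum to one, the vector $\Phi_j(x)=(\phi_{j,\tau}(x))_\tau$ satisfies

$$|\Phi_j(x)|\ge c2^{j/2},\qquad |\Phi_j(x)-\Phi_j(y)|\le C2^{j/2}(2^j|x-y|)^\gamma. \tag{2.2}$$

For $0=x_0<\dots<x_{N-1}=1$ we consider two kinds of interpolation scheme, and attach to each a *depth* $d\ge1$.

*Local scheme of degree $k\ge2$, with offset $0\le\nu\le k-1$.* On $[x_n,x_{n+1}]$, use the polynomial through the data at $x_{n-\nu},\dots,x_{n-\nu+k}$. Near the ends, omit the missing nodes and lower the degree. The depth is $d=\max(\nu,k-1-\nu)$.

*Natural spline of degree $2r-1$, with $r\ge2$.* Use the interpolant $s$ that minimizes $\int(s^{(r)})^2$. The depth is $d=r-1$.

Both schemes are linear, reproduce constants, and commute with translation and dilation. Let $\tilde g$ be the interpolant of the $Y_i$, and put

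$$\hat g_j=P_j\tilde g,\qquad \mathrm{ISE}_j=\int_I(\hat g_j-g)^2,\qquad R_j=E(\mathrm{ISE}_j\mid\text{design}).$$

The estimator of Antoniadis is $\hat g_j$ for the local scheme with $\nu=0$ and $k=[m]$. We read his displayed formula as the interpolating polynomial, which is how his text describes it.

We need three facts about splines; see DeVore and Lorentz (1993, Chapter 5) and de Boor (1976). For an increasing sequence $(z_n)$, let $N_n$ be the usual B-spline of order $r$ with knots $z_n,\dots,z_{n+r}$. Put $L_n=z_{n+r}-z_n$ and $B_n=(r/L_n)^{1/2}N_n$. First, the $r$th derivative of a natural spline is a combination of those $B_n$ whose knots are all nodes. Second and third,

$$\int s^{(r)}B_n=r!\,(L_n/r)^{1/2}\,[z_n,\dots,z_{n+r}]s,\qquad A^{-1}\sum a_n^2\le\Big\|\sum a_nB_n\Big\|_2^2\le\sum a_n^2, \tag{2.3}$$

where the brackets denote a divided difference and $A$ depends only on $r$.

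## 3. Curve Estimation from Interpolated Data

We begin with a space chosen in advance. Let the $x_i$ be i.i.d. in any measurable space. Let $U$ be a space of bounded measurable functions, of dimension $p\le N$, and let $L$ be a nonzero linear functional on $U$. Neither depends on the design. Put

$$\|L\|=\sup\{Lu:\ u\in U,\ \sup|u|\le1\},$$

and let $\mathcal E$ be the event that the members of $U$ are determined by their values at the $x_i$.

On $\mathcal E$, consider any estimator $\sum w_iY_i$ whose weights depend on the design and satisfy $\sum w_iu(x_i)=Lu$ for all $u\in U$. One example is $L$ applied to the least squares fit. The conditional variance is $v=\sigma^2\sum w_i^2$.

**Theorem 3.1.** *For every design distribution, every $U$ and $L$, and every such estimator,*

$$E\Big(\frac{\sigma^2\|L\|^2}{v};\ \mathcal E\Big)\le N-p+1. \tag{3.1}$$

*For each $p\le N$ there is an example with $P(\mathcal E)=1$ and equality.*

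The quantity $\sigma^2\|L\|^2$ is the variance per observation of the optimal design for $L$ (Elfving (1952)). The ratio in (3.1) is therefore an effective sample size.

Now take $p=N$, so that the fit interpolates. Suppose that $U$ contains the constants and that $Lu$ is the value at a point of a smoothed version of $u$, with $L1=1$. Then $\|L\|\ge1$, and Markov's inequality gives

$$P(\mathcal E\text{ occurs and }v\le\sigma^2/K)\le1/K\qquad\text{for all }K>0\text{ and all }N.$$

No choice of basis, sampling density or bandwidth makes the variance tend to zero. By contrast, the mean of a trigonometric interpolant on a regular grid has variance $\sigma^2/N$.

We turn to the schemes of Section 2. Let $\xi_n$, $n\in\mathbb Z$, be i.i.d. positive variables with finite moments of all positive orders and mean $\mu$. The design is

$$x_i=z_i/z_{N-1},\qquad\text{where } z_0=0,\quad z_{n+1}=z_n+\xi_n. \tag{3.2}$$

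With exponential gaps, the interior points are an ordered uniform sample. With gaps uniform on $(0,1)$, the largest spacing is almost surely $\mathcal O(1/N)$, as the conjecture requires. Both cases satisfy the next theorem with $\beta=1$.

**Theorem 3.2.** *Consider the design (3.2) and a local or spline scheme of depth $d$. Suppose that $g$ is Lipschitz and that $P(\xi_0\le x)\sim\kappa x^\beta$ as $x\downarrow0$, with $\kappa>0$ and $0<\beta<2$. Put $b_N=\{N(\log N)^{d-1}\}^{1/\beta}$. There is $c_*\in(0,\infty)$, depending only on the scheme and the gap distribution, such that for every continuous $f$ on $[0,1]$,*

$$E\exp\Big\{\mathrm i\,\frac N{b_N}\int_0^1f(\tilde g-g)\Big\}\longrightarrow\exp\Big\{-c_*E|\epsilon_0-\epsilon_1|^\beta\int_0^1|f|^\beta\Big\}. \tag{3.3}$$

By linearity the convergence is joint over finitely many $f$. The limit is symmetric $\beta$-stable white noise. When $\beta=d=1$, as for cubic splines at uniform random points, $b_N=N$ and no normalization is involved. Every continuous weight function with $\int f=1$ then leaves a Cauchy error of scale at least $c_*E|\epsilon_0-\epsilon_1|$, even if the errors are bounded.

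**Corollary 3.1.** *Assume the conditions of Theorem 3.2 with $\beta=1$.*

(a) *The variable $\inf_{j\ge j_0}\mathrm{ISE}_j$ is bounded away from zero in probability. Thus no choice of resolution $j\ge j_0$, even a data-driven one, is consistent.*

(b) *If $j_N\to\infty$, then $(\log N)^{2-2d}\inf_{j\ge j_N}\mathrm{ISE}_j\to\infty$ in probability.*

(c) *Given $j_N\to\infty$, the conclusion of* (b) *also holds for some deterministic designs whose gaps are all at most $3/N$.*

Part (c) disproves the conjecture for every $m\ge2$. What matters is the small gaps, as the next result makes exact.

**Theorem 3.3.** *Consider the design (3.2) and any scheme of Section 2. Let $g$ be $m$-smooth with $m\ge1$, and let $2^j\asymp N^{1/(2m+1)}$. If $E\xi_0^{-2}<\infty$, then $R_j=\mathcal O_P(N^{-2m/(2m+1)})$. If $E\xi_0^{-2}=\infty$, then $N^{2m/(2m+1)}R_j\to\infty$ in probability.*

High-order interpolation can be rescued by giving up consecutive nodes. Let $k\ge1$, $\Delta_n=x_{n+1}-x_n$ and $\Delta=\max\Delta_n$. If $x_n\le1/2$, put $y_0=x_n$ and $y_1=x_{n+1}$. For $1\le l<k$, let $y_{l+1}$ be the first design point at or beyond $y_0+2(y_l-y_0)$. If $x_n>1/2$, use the mirror image of this rule. On $[x_n,x_{n+1}]$, let $\tilde g$ be the polynomial through the data at $y_0,\dots,y_k$. This function is continuous and still passes through every observation.

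**Theorem 3.4.** *Let $g$ be $m$-smooth with $m\le k+1$. For every design with $\Delta\le2^{-k-1}$ and every $j\ge j_0$, the modified interpolant gives*

$$R_j\le C\Big(2^{-2jm}+\Delta^{2m}+\sigma^22^j\sum_n\Delta_n^2\Big),$$

*where $C$ does not depend on the design, on $j$ or on $\sigma$.*

If $\Delta=\mathcal O(1/N)$, the bound is $\mathcal O(2^{-2jm}+N^{-2m}+\sigma^22^j/N)$. This is the equispaced bound, uniformly in the noise level.

## 4. Numerical Aspects and Examples

The quadratic scheme with $\nu=0$ shows the mechanism. In the coordinates $z_n$, its integral over one gap is

$$\frac{\xi_n}2(Y_n+Y_{n+1})-\frac{\xi_n^3}6\,[z_n,z_{n+1},z_{n+2}]Y.$$

When $\xi_{n+1}$ is small, the second term is close to $-\xi_n^2(\epsilon_{n+2}-\epsilon_{n+1})/(6\xi_{n+1})$. The smallest of $N$ exponential gaps has order $1/N$. One pair of observations thus contributes a term of order $N$, which survives division by the total length.

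For $\nu=0$, degree $k$ and a uniform random design, the constant can be computed. The variable $H$ of Lemma 6.3 below then satisfies $|H|=\xi^k/\{k(k+1)\}$ with $\xi$ exponential, and (6.9) gives

$$c_*=\frac{\pi\,2^{k-3}}{(k-2)!\,(k+1)}.$$

With normal errors and $k=2$, the error of $\int_0^1\tilde g$ is asymptotically Cauchy with median absolute value $\sigma\sqrt\pi/3\approx0.59\sigma$. For a single observation the corresponding figure is $0.67\sigma$. With $k=3$ it grows like $0.89\sigma\log N$.

Theorem 3.3 has a curious consequence. Keeping every third point of an ordered uniform sample gives gamma gaps of shape three, for which $E\xi_0^{-2}<\infty$. Discarding two thirds of the data therefore turns a divergent estimator into a rate-optimal one. Keeping every second point is not enough.

The nodes of Theorem 3.4 are found by $k-1$ binary searches per interval. The rest of the computation is unchanged.

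## 5. Discussion and Open Questions

When $\sum w_i=1$, the ratio $\sigma^2/v=1/\sum w_i^2$ is the effective sample size of survey sampling. Theorem 3.1 therefore applies to calibration as well. Weights that exactly balance $q$ nondegenerate covariates of an i.i.d. sample, against any fixed targets, lose at least $q$ effective observations on average.

Theorem 3.1 controls only a mean. When $p=N$ and the covariate vector has a density, the theorem of Wagner and Welzl (2001) shows that all weights are positive with probability at most $2^{1-N}$. This suggests that the effective sample size has a universal exponential tail, which we have not proved. The space $U$ must be fixed in advance, as linear interpolation shows.

Theorem 3.2 concerns i.i.d. gaps and exact integrals of the interpolant. We have not treated nonuniform sampling densities, or interpolants that are sampled on a grid before smoothing.

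The negative results apply to linear smoothing of the interpolant. The argument for Corollary 3.1(a) also covers any thresholding rule that leaves the projection onto $V_{j_0}$ unchanged. They do not exclude procedures that return to the design, since the interpolant still contains the data.

## 6. Proofs

Positive constants $c$ and $C$ may change from line to line.

**Lemma 6.1.** *Let $(F_i,X_i)$, $1\le i\le N$, be i.i.d. in $[-1,1]\times\mathbb R^q$, with $q\le N$. Let $X$ be the matrix with rows $X_i$, and let $\Pi$ be the orthogonal projection onto its column space. Then*

$$E\{F^T(\mathrm{Id}-\Pi)F;\ \operatorname{rank}X=q\}\le N-q.$$

**Proof.** We first show that $E(F_1F_2\Pi_{12})\ge0$ when $N\ge2$. For $\lambda>0$ put

$$\Pi^\lambda=X(\lambda\,\mathrm{Id}+X^TX)^{-1}X^T,\qquad M=\lambda\,\mathrm{Id}+\sum_{i\ge3}X_iX_i^T.$$

Let $\Gamma$ be the $2\times2$ matrix with entries $X_a^TM^{-1}X_b$. By the Woodbury identity, the leading $2\times2$ block of $\Pi^\lambda$ is $\mathrm{Id}-(\mathrm{Id}+\Gamma)^{-1}$. Put $c_a=(1+\Gamma_{aa})^{-1/2}$ and $u_a=c_aM^{-1/2}X_a$, so that $|u_a|<1$. Then

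$$\Pi^\lambda_{12}=\frac{\Gamma_{12}}{(1+\Gamma_{11})(1+\Gamma_{22})-\Gamma_{12}^2}=c_1c_2\sum_{n\ge0}\langle u_1,u_2\rangle^{2n+1}.$$

The terms have a common sign and $|\Pi^\lambda_{12}|\le1$, so we may integrate termwise. Given $M$, the triples $(F_a,c_a,u_a)$, $a=1,2$, are i.i.d. Hence

$$E(F_1F_2\Pi^\lambda_{12}\mid M)=\sum_{n\ge0}\big\|E\big(F_1c_1u_1^{\otimes(2n+1)}\mid M\big)\big\|^2\ge0.$$

Letting $\lambda\downarrow0$ proves the claim. Dropping the off-diagonal terms now gives

$$E\,F^T(\mathrm{Id}-\Pi)F\le E\sum_iF_i^2(1-\Pi_{ii})\le N-E\operatorname{rank}X. \tag{6.1}$$

Apply (6.1) to the rows $X_i+\eta Z_i$, with independent standard normal vectors $Z_i$. These rows have rank $q$ almost surely. On the event $\operatorname{rank}X=q$, their projection tends to $\Pi$ as $\eta\to0$. Fatou's lemma finishes the proof. ∎

**Proof of Theorem 3.1.** Choose $u\in U$ with $\sup|u|=1$ and $Lu=\|L\|$. Let $F_i=u(x_i)$, and let $X_i\in\mathbb R^{p-1}$ list the values at $x_i$ of a basis of $\ker L$. On $\mathcal E$, the matrix $X$ has rank $p-1$, and $\Pi w=0$ and $\langle w,F\rangle=\|L\|$. By Cauchy–Schwarz,

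$$\|L\|^2\le|w|^2\,F^T(\mathrm{Id}-\Pi)F,$$

with equality for least squares. Lemma 6.1 gives (3.1).

For sharpness, take the uniform law on $[-1,1]$. Let $U$ be spanned by $1$ and the first $p-1$ odd powers of $x$, and let $L$ be the mean value. Then $\mathcal E$ holds almost surely, and we may take $u=1$. Replacing one $x_i$ by $-x_i$ changes the sign of $\Pi_{il}$ for $l\ne i$. These entries therefore have mean zero, and (6.1) is an equality. ∎

For Theorems 3.2 and 3.3 we work with the points $z_n$. Let $J$ be a finite interval of at least $2d+2$ integers, and let $[J]$ be the convex hull of $\{z_i:i\in J\}$. Let $\ell_i^J$ be the interpolant, on these nodes, of the $i$th unit vector $e_i$. Put

$$W_i^J=\int_{[J]}\ell_i^J,\qquad \xi_\Lambda=\prod_{l\in\Lambda}\xi_l.$$

Let $\mathcal N_i=\{i-d-1,\dots,i+d\}$, and let $\mathcal L_i$ be the family of its subsets of size $d$.

One observation is used repeatedly. In a set of consecutive nodes, the product of the distances from one node to the others is at least the product of the gaps.

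**Lemma 6.2.** *There are $C$, $q$ and $\rho<1$, depending only on the scheme, such that the variables*

$$T_i=CS_i\sum_{\Lambda\in\mathcal L_i}\frac1{\xi_\Lambda}\prod_{l\in\mathcal N_i\setminus\Lambda}(1+\xi_l^{-1/2}),\qquad S_i=\sum_n\rho^{|n-i|}(1+\xi_n)^q, \tag{6.2}$$

*have the following property. If $i\in J\subset J'$ and $D=\operatorname{dist}(i,\mathbb Z\setminus J)$, then*

$$\int_{[J]}(1+|z-z_i|)\,|\ell_i^J(z)|\,dz\le T_i,\qquad |W_i^J-W_i^{J'}|\le\rho^DT_i. \tag{6.3}$$

**Proof.** For bounded $D$, the second inequality follows from the first after $C$ is enlarged. We may therefore assume that $D$ is large.

*Local scheme.* The nodes used on $[z_n,z_{n+1}]$ form a left group and a right group, each containing at most $d$ gaps. In the Lagrange product for $\ell_i^J(z)$, the factors from the group not containing $i$ lie in $[0,1]$. Let $\Lambda'$ index the gaps in the group of $i$, and let $\lambda$ be the distance between the extreme nodes used. Then

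$$|\ell_i^J(z)|\le\lambda^{|\Lambda'|}/\xi_{\Lambda'}. \tag{6.4}$$

Complete $\Lambda'$ to a member of $\mathcal L_i$, and absorb all positive powers of gaps into $S_i$. This proves the first inequality. Also, $W_i^J=W_i^{J'}$ when $D>2k$.

*Splines.* We use the decay argument of de Boor (1976). Write $(\ell_i^J)^{(r)}=\sum a_n^JB_n$, setting absent coefficients to zero. By (2.3), $a^J=G_J^{-1}y$. Here the Gram matrix $G_J$ has spectrum in $[A^{-1},1]$, and its entries vanish at distance $r$ or more from the diagonal. The vector $y$ is supported on $\{i-r,\dots,i\}$, with

$$|y|\le Cy_*,\qquad y_*=\max_{i-r\le n\le i}\frac{L_n^{1/2}}{\xi_n\cdots\xi_{n+r-1}}.$$

Expand $G_J^{-1}y=\sum_t(\mathrm{Id}-G_J)^ty$. The term of index $t$ has norm at most $(1-A^{-1})^t|y|$ and is supported within $(t+1)r$ of $i$. It is the same for $J$ and $J'$ while $(t+1)r<D$. For a suitable $\rho<1$, therefore,

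$$|a_n^J|\le C\rho^{3|n-i|}y_*,\qquad |a_n^J-a_n^{J'}|\le C\rho^{D+2|n-i|}y_*.$$

On $[z_n,z_{n+1}]\subset[J]$, compare a function $s$ with its interpolating polynomial at $r$ consecutive nodes of $J$ that include both endpoints. Put $\lambda_n=z_{n+r}-z_{n-r}$. By Rolle's theorem and Cauchy–Schwarz, the difference is at most $\lambda_n^{r-1/2}\|s^{(r)}\|_{L^2[z_{n-r},z_{n+r}]}$. Thus

$$|\ell_i^J(z)|\le C\rho^{3|n-i|}\lambda_n^{r-1/2}y_*+\lambda_n^{d}/\xi_{\Lambda'}. \tag{6.5}$$

Here $\Lambda'$ indexes the $d$ gaps between the chosen nodes, and the last term occurs only if $i$ is one of those nodes.

For $\ell_i^J-\ell_i^{J'}$ on $[J]$ the polynomial vanishes, and the bound is $C\rho^{D+2|n-i|}\lambda_n^{r-1/2}y_*$. By (6.5), the same bound holds for $\ell_i^{J'}$ on $[J']\setminus[J]$.

Now integrate and sum over $n$. Every length in a numerator is a sum of gaps within $|n-i|+r$ of $i$. For large $q$, their contribution is at most $C(1+|n-i|)^q\rho^{-|n-i|}S_i$. Finally, $L_n^{1/2}\le\sum_{l=n}^{n+r-1}\xi_l^{1/2}$, so $y_*$ is at most a constant times the sum over $\Lambda$ in (6.2). ∎

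The definition of $S_i$ gives

$$S_i\le S_i'\prod_{l\in\mathcal N_i}(1+\xi_l)^q, \tag{6.6}$$

where $S_i'$ has all moments and is independent of the gaps in $\mathcal N_i$. Each term of $T_i$ is thus bounded by a product of independent factors.

Next we identify the large weights. Fix a set $\Lambda$ of $d$ integers, a ranking of its members, and all gaps outside $\Lambda$. We say that $\Lambda$ *collapses* if its gaps tend to zero and the ratio of each to the next in rank tends to zero.

A *run* is a set of $d$ consecutive gaps inside $[J]$. Its ranking is a *valley* if the gaps, read from left to right, first decrease and then increase; either part may be empty. Of the $d!$ rankings, $2^{d-1}$ are valleys.

**Lemma 6.3.** (a) *As $\Lambda$ collapses, the vector $\xi_\Lambda W^J$ tends to zero, unless $\Lambda$ is a run ranked as a valley. In that case it tends to $\pm H(e_a-e_{a+1})$, where $\xi_a$ is the smallest gap and $H=H(J,\Lambda)$ depends only on the gaps outside $\Lambda$.*

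(b) *Suppose that zero is in the support of the gap distribution. There are $h>0$ and $R$ such that $P(|H|>h)>h$, for every $J$ and every run at distance at least $R$ from the ends of $J$.*

**Proof.** (a) For a node $i$ of a run, let $\omega_i=\prod(z_i-z_l)$, the product being over the other $d$ nodes of the run. The ratio $\xi_\Lambda/\omega_i$ tends to $\pm1$ if the gaps increase away from $z_i$ on both sides, and to zero otherwise. The first case occurs exactly when the ranking is a valley and $i\in\{a,a+1\}$. These two limits have opposite signs.

Denote the limit by $\theta_i$, and put $\theta_i=0$ if $\Lambda$ is not a run or $i$ is not one of its nodes. We show that $\xi_\Lambda W_i^J\to\theta_i\int s_*$ for a function $s_*$ not depending on $i$; then $H=\int s_*$. For a run, place the origin at its first node.

*Local scheme.* By (6.4), an interval contributes to the limit only if $\Lambda'=\Lambda$. Then $\Lambda$ is a run and the interval adjoins it. There the Lagrange product gives

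$$\omega_i\ell_i^J(z)\to s_*(z)=z^d\prod_b(1-z/z_b),$$

with $b$ ranging over the other group. Put $s_*=0$ on the remaining intervals.

*Splines.* The quantity $\xi_\Lambda y_*$ stays bounded. By the coefficient bound and (6.5), $u=\xi_\Lambda\ell_i^J$ is bounded in the Sobolev space $H^r$ on bounded intervals. Take a subsequence that converges to some $u_*$, weakly in $H^r$ and strongly in $C^d$.

Within each cluster of merging nodes, consecutive divided differences of $u$ of order less than $d$ tend to zero. Indeed, they are bounded by $\xi_\Lambda$ divided by a product of fewer than $d$ of its factors. For a run, the difference of order $d$ tends to $\theta_i$. So all Hermite data of $u_*$ at the limiting nodes vanish, except that $u_*^{(d)}(0)=d!\,\theta_i$ for a run.

Let $v\in H^r$ have zero Hermite data. Near each limiting node, subtract from $v$ a fixed smooth cutoff times its interpolating polynomial on that cluster. The resulting functions vanish at the nodes. They tend to $v$ in $H^r$, because the Newton coefficients tend to zero. Minimality of $u$ then gives $\int u_*^{(r)}v^{(r)}=0$.

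Hence $u_*$ is the unique minimizer with its Hermite data. That is, $u_*=\theta_is_*$, where $s_*$ is the minimizer for $\theta_i=1$.

(b) Let $\alpha$ and $\alpha'$ be positive points of the support. Consider the event that the gaps just left and right of the run are within $\eta$ of $\alpha$ and $\alpha'$, and that the next $R'$ gaps on each side are below $\eta$. Its probability is positive and does not depend on $J$.

For splines, only sets of $r$ gaps that contain $\Lambda$ contribute to $\lim\xi_\Lambda y_*$. This limit, and hence $\|s_*^{(r)}\|_2$, is bounded on the event, uniformly in small $\eta$. On the first interval to the right, $s_*$ is a polynomial of degree at most $2r-1$ that equals $z^d+\mathcal O(z^r)$ at zero. It has $r$ zeros within $r\eta$ of the other endpoint, so its derivatives of order below $r$ are $\mathcal O(\eta^{1/2})$ there. As $\eta\to0$ it therefore approaches $z^d(1-z/\alpha')^r$. The left side is similar.

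Now multiply (6.5) by $\xi_\Lambda$ and pass to the limit; the last term disappears. The next $R'-r$ intervals on each side contribute $\mathcal O(\eta)$ to $H$. The absolute contribution of the remaining ones has conditional mean $\mathcal O(\rho^{R'})$.

For small $\eta$ and large $R'$, then, $H$ is as close as we wish to

$$c_+(\alpha')^{d+1}+(-1)^dc_-\alpha^{d+1}$$

with conditional probability at least $1/2$. Here $c_\pm\ge0$ are constants, not both zero. The explicit formula for $s_*$ gives the same conclusion for the local scheme. The support has infinitely many positive points, so $\alpha$ and $\alpha'$ can be chosen to make this number nonzero. ∎

**Lemma 6.4.** *Assume the gap condition of Theorem 3.2. For $|\Lambda|=d$, put $\Omega_\Lambda(t)=\{\xi_\Lambda<1/t\}$ and $Q(t)=P\{\Omega_\Lambda(t)\}$.*

(a) *As $t\to\infty$, $Q(t)\sim\kappa^d(\beta\log t)^{d-1}t^{-\beta}/(d-1)!$. Conditionally on $\Omega_\Lambda(t)$, the set $\Lambda$ collapses in probability. In the limit its ranking is uniform, and $t\xi_\Lambda$ is independent of the ranking, with density $\beta v^{\beta-1}$ on $(0,1)$.*

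(b) *Fix $\beta<\beta'<\min(2,2\beta)$. For $0<\eta\le1$ and $\eta t\ge2$,*

$$E\Big\{\min(1,T_i^2/t^2);\ \bigcap_{\Lambda\in\mathcal L_i}\Omega_\Lambda(\eta t)^c\Big\}\le C\eta^{\beta'}Q(\eta t). \tag{6.7}$$

*In particular,*

$$E\min(1,T_i^2/t^2)\le CQ(t)\qquad(t\ge2). \tag{6.8}$$

**Proof.** (a) The variables $\zeta_l=-\log\xi_l$ have tails asymptotic to $\kappa e^{-\beta y}$, so $E(e^{\beta\zeta_l};0<\zeta_l\le y)\sim\kappa\beta y$. The formula for $Q$ follows by convolution and induction on $d$. It gives $Q(t/v)/Q(t)\to v^\beta$, which is the stated limit law.

For $d=1$ the collapse is clear. Let $d\ge2$ and fix $K$. On $\{\zeta_1\le K\}$, the sum $\zeta_1+\dots+\zeta_d$ is at most $K$ plus a sum of $d-1$ independent variables with tails $\mathcal O(e^{-\beta y})$. The same holds on $\{|\zeta_1-\zeta_2|\le K\}$, using $2\min(\zeta_1,\zeta_2)$ as one summand. Each of these events therefore meets $\Omega_\Lambda(t)$ with probability $\mathcal O(Q(t)/\log t)$. This proves the collapse. The statements on the ranking follow from exchangeability.

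(b) Use $\min(1,x^2)\le x^{\beta'}$ and treat each term of (6.2) separately. By (6.6), the factors involving gaps outside $\Lambda$ can be integrated out, since $\beta'/2<\beta$. What remains is at most

$$Ct^{-\beta'}\tilde E\big(\xi_\Lambda^{-\beta'};\ \xi_\Lambda^{-1}\le\eta t\big),$$

where under $\tilde E$ the gap law is reweighted by $(1+\xi)^{q\beta'}$. The reweighted law still gives mass $\mathcal O(x^\beta)$ to $(0,x]$, so $\xi_\Lambda^{-1}$ has tail $\mathcal O(Q)$ under it. Integration of this tail gives (6.7). Taking $\eta=1$ and adding the probabilities of the excluded events gives (6.8). ∎

**Proof of Theorem 3.2.** Write $Z=z_{N-1}$, and let $W_i$ denote the weights for $J=\{0,\dots,N-1\}$. Lemma 6.4 gives $NQ(b_N)\to\kappa^d/(d-1)!$. Applying (6.8) with $t=Kb_N$ and $K$ large, we obtain $\sum T_i^2=\mathcal O_P(b_N^2)$.

*Reduction to a weighted sum.* Let $g^\circ$ interpolate the values $g(x_i)$. Constants are reproduced and $g$ is Lipschitz, so (6.3) gives $\|g^\circ-g\|_1\le CZ^{-2}\sum T_i$. This is $\mathcal O_P(N^{-3/2}b_N)$, which is negligible in (3.3).

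Almost surely, $Z/N\to\mu$ and $\max_i|x_i-i/N|\to0$. For each $\eta>0$ we have $|f(x)-f(y)|\le\eta+C_\eta|x-y|$. By (6.3), the coefficient of $\epsilon_i$ in $N\int f\tilde g$ therefore differs from $f(i/N)W_i/\mu$ by at most $\delta_NT_i$, where $\delta_N\to0$ depends only on the design. Computing the conditional variance shows that these differences are negligible. It remains to treat

$$\Sigma_N=(\mu b_N)^{-1}\sum_if(i/N)W_i\epsilon_i.$$

*Reduction to independent blocks.* Cut the indices into consecutive blocks $J$ of fixed size $B$, discarding fewer than $B$ at the end. Define $\Sigma_{N,B}$ by replacing $W_i$ with $W_i^J$, and $f(i/N)$ with its value at the start of the block. For coefficients $a_i$ that depend on the design,

$$E\min\Big(1,\Big|\sum a_i\epsilon_i\Big|^2\Big)\le C\sum E\min(1,a_i^2).$$

Together with (6.3) and (6.8), this yields

$$\limsup_NE\min(1,|\Sigma_N-\Sigma_{N,B}|^2)\le\frac CB\sum_{D\ge1}\rho^{\beta D}\le\frac CB.$$

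*One block.* Let $\chi$ be the characteristic function of $\epsilon_0$, and put $\Psi(w)=1-\prod_{i\in J}\chi(w_i)$. The errors are centred, so $|\Psi(w)|\le C\sum\min(1,w_i^2)$. We compute the limit of $E\Psi(\pm W^J/t)/Q(t)$.

Fix $\eta$ and consider the finitely many events $\Omega_\Lambda(\eta t)$ with $\Lambda\in\bigcup_{i\in J}\mathcal L_i$. By (6.7), the complement of their union contributes at most $CB\eta^{\beta'-\beta}$ in the limit. Any two of them overlap with probability $o(Q(t))$. Indeed, given $\Omega_\Lambda(\eta t)$, Lemma 6.4(a) shows that $t\xi_{\Lambda'}\to\infty$ in probability for $\Lambda'\ne\Lambda$.

On each event apply Lemmas 6.3(a) and 6.4(a), noting that the gaps outside $\Lambda$ keep their law. Only runs contribute, and each gives

$$\frac{2^{d-1}}{d!}\,E\int_0^{1/\eta}\{1-|\chi(H/v)|^2\}\,\beta v^{\beta-1}dv.$$

Now let $\eta\downarrow0$ and use $|\chi(x)|^2=E\cos\{x(\epsilon_0-\epsilon_1)\}$. With $C_\beta=\beta\int_0^\infty(1-\cos x)x^{-1-\beta}dx$, we obtain

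$$\frac{E\Psi(\pm W^J/t)}{Q(t)}\longrightarrow\frac{2^{d-1}}{d!}\,C_\beta\,E|\epsilon_0-\epsilon_1|^\beta\sum_{\text{runs}}E|H|^\beta.$$

By (6.8), this limit is at most $CB$.

*Conclusion.* The blocks are independent, and $Q(b_N/|a|)/Q(b_N)\to|a|^\beta$ uniformly for bounded $a$. Multiplying the characteristic functions of the blocks shows that $Ee^{\mathrm i\Sigma_{N,B}}$ tends to the right side of (3.3), with $c_*$ replaced by

$$c_B=\frac{\kappa^d\,2^{d-1}C_\beta}{(d-1)!\,d!\,\mu^\beta}\cdot\frac1B\sum_{\text{runs}}E|H|^\beta. \tag{6.9}$$

The $c_B$ are bounded above, and by Lemma 6.3(b) they are bounded away from zero for large $B$. Also,

$$\limsup_N|Ee^{\mathrm i\Sigma_N}-Ee^{\mathrm i\Sigma_{N,B}}|\le CB^{-1/2}.$$

Taking $f=1$ shows that $c_B$ converges to some $c_*\in(0,\infty)$. The same inequality then gives (3.3) for every $f$. ∎

**Proof of Corollary 3.1.** Fix $j_1\ge j_0$, and choose at least $c2^{j_1}$ functions $\phi_{j_1,\tau}$ with disjoint supports in $I$. They belong to $V_j$ for all $j\ge j_1$, so

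$$\inf_{j\ge j_1}\mathrm{ISE}_j\ge\max_\tau\langle\tilde g-g,\phi_{j_1,\tau}\rangle^2.$$

After division by $(\log N)^{d-1}$, these inner products converge jointly to independent Cauchy variables, with scale proportional to $2^{-j_1/2}$. Taking $j_1=j_0$ proves (a). The largest of the limits in absolute value has order $2^{j_1/2}$ in probability, so letting $j_1\to\infty$ proves (b).

For (c), take uniform gaps. There are $K_N\to\infty$ such that the variable in (b) exceeds $K_N$ with probability tending to one. The largest spacing is at most $3/N$ with probability tending to one. Conditioning on the design gives, for each large $N$, a design with the required properties. ∎

**Proof of Theorem 3.3.** If $E\xi_0^{-2}<\infty$, then $ET_0^2<\infty$ by (6.2) and (6.6). From (2.1) and (6.3),

$$R_j\le C\Big\{2^{-2jm}+2^j\Big(Z^{-2}\sum T_i\Big)^2+\sigma^22^jZ^{-2}\sum T_i^2\Big\}=\mathcal O_P(2^{-2jm}+2^j/N).$$

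Now suppose that $E\xi_0^{-2}=\infty$, so that zero is in the support. Put $J_i=\{i-D,\dots,i+D\}$ and

$$V_i^*=\big(|W_i^{J_i}|-2\rho^DT_i\big)_+.$$

We claim that $E(V_0^*)^2=\infty$ for some $D$.

Let $\Lambda=\{0,\dots,d-1\}$ collapse with its gaps ranked in increasing order. Then $\xi_\Lambda|W_0^{J_0}|\to|H|$. By (6.2), $\xi_\Lambda T_0$ has a finite limit that does not depend on $D$. For large $D$, Lemma 6.3(b) therefore gives $\lim\xi_\Lambda V_0^*>h/2$ on a set of outside gaps of positive probability.

For each point of that set, $V_0^*\ge h/(2\xi_\Lambda)$ once $\xi_{d-1}$ and the ratios $\xi_l/\xi_{l+1}$, $0\le l<d-1$, are small enough. The conditions not involving $\xi_0$ hold with positive probability. Integrating over small $\xi_0$ proves the claim.

Let $\ell_i$ be the fundamental functions on $[0,1]$, and let $\Phi$ consist of the coordinates of $\Phi_j$ supported in $I$. By Bessel's inequality, $R_j\ge\sigma^2\sum_i|\int\ell_i\Phi|^2$. For $x_i$ in the middle half of $I$ and $N$ large, (2.2) and (6.3) give

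$$\Big|\int\ell_i\Phi\Big|\ge\frac{2^{j/2}}Z\big\{c|W_i|-C(2^j/Z)^\gamma T_i\big\}_+\ge\frac{c\,2^{j/2}}Z\,V_i^*.$$

With probability tending to one, these indices include a nonrandom interval of length proportional to $N$. The sequence $(V_i^*)$ is stationary and ergodic, so the average of its squares over that interval tends to infinity in probability. Hence $NR_j/2^j\to\infty$ in probability. ∎

**Proof of Theorem 3.4.** Put $D_l=|y_l-y_0|$. For $l\ge1$ we have $2D_l\le D_{l+1}\le2D_l+\Delta$. Thus $D_k\le2^k\Delta\le1/2$, and the nodes exist.

Let $x\in[x_n,x_{n+1}]$. In the Lagrange product for the node $y_a$, the factor belonging to $y_b$, $b\ge1$, is at most $2$ in absolute value, because $|x-y_b|\le D_b$ and $|y_a-y_b|\ge D_b/2$. If $a\ge1$, the factor belonging to $y_0$ is at most $\Delta_n/D_a$. So if the design point $x_i$ is used on this interval, its fundamental function satisfies

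$$|\ell_i(x)|\le2^k\min\{1,\Delta_n/|x-x_i|\}.$$

Let $t_i^2$ be the sum of $\Delta_n^2$ over the intervals that use $x_i$. Splitting the integral at $|x-x_i|=t_i$ gives $\|\ell_i\|_1\le3\cdot2^kt_i$. Each interval uses $k+1$ points, so

$$\sum_i\|\ell_i\|_1^2\le9\cdot4^k(k+1)\sum_n\Delta_n^2.$$

By (2.1), the integrated variance is at most $C\sigma^22^j\sum\Delta_n^2$.

The scheme reproduces polynomials of degree $k$, uses only nodes within $2^k\Delta$ of $x$, and satisfies $\sum_i|\ell_i(x)|\le(k+1)2^k$. Taylor's formula therefore bounds its error on noiseless data by $C\Delta^m$. With (2.1), the integrated squared bias is at most $C(2^{-2jm}+\Delta^{2m})$. ∎
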